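\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{proposition}{Proposition}[section]
\newtheorem{theorem}[proposition]{Theorem}
\newtheorem{corollary}[proposition]{Corollary}
\newtheorem{lemma}[proposition]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[proposition]{Definition}
\newtheorem{example}[proposition]{Example}

\newcommand{\Ak}{\mathcal{A}_k}
\newcommand{\kw}[1]{\ \textbf{#1}\ }
\newcommand{\Not}{\textbf{not}\ }
\newcommand{\p}[1]{\mathit{#1}}
\newcommand{\cc}[1]{\textrm{#1}}
\allowdisplaybreaks

\title{Translating the Action Language $\Ak$ into Normal Logic Programs, with Matching Complexity Bounds}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We translate finite consistent domain descriptions of the action language $\Ak$ of Lobo, Mendez and Taylor into normal logic programs and into first-order logic. The translations take polynomial time, are sound and complete, and cover conditional sensing, non-deterministic effects and plans with loops. They replace the original translation into epistemic logic programs, which we show to be incomplete as printed. We prove that entailment in $\Ak$ is coN2EXPTIME-complete, as is reasoning in the class of programs we use. For deterministic domains we give a function-free translation. There entailment is PSPACE-complete if knowledge laws have no preconditions, and EXPTIME-complete otherwise.
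\end{abstract}

\section{Introduction}

Lobo, Mendez and Taylor \cite{LMT} extended the action language $\mathcal A$ \cite{GL93} to a language $\Ak$ for an agent that gains knowledge by sensing and loses it through non-deterministic actions. Its queries ask what is known after a plan with conditionals and loops. Their main result, Theorem~7.3, states that a translation into epistemic logic programs is sound and complete. They leave open whether extended logic programs or first-order logic would suffice. They also suggest that preconditions on sensing may make reasoning harder. Later translations into these formalisms treat smaller languages or an approximate semantics \cite{SB01,TSB07}.

We settle both questions. We cannot start from the epistemic program, because it has world views in which sensing has no effect (Proposition~\ref{counter}). The definitions in \cite{LMT} also differ from the accompanying discussion on two points: what a non-deterministic action does to a set of states, and whether a failing plan entails everything. This gives four \emph{readings} of entailment, one of which is the printed definition. We treat all four. For finite consistent domains we obtain the following.

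\begin{itemize}
\item Polynomial-time, sound and complete translations of the whole language into normal logic programs with finite groundings, and into first-order logic (Theorems~\ref{main} and~\ref{fo}). The answer sets of the domain program represent exactly the models of the domain.

\item A matching lower bound. Entailment is coN2EXPTIME-complete under every reading (Theorem~\ref{n2exp}). It follows, with no complexity assumption, that no polynomial-time translation into function-free normal programs exists. For comparison, verifying knowledge-based programs with loops is EXPSPACE-complete \cite{LZ12}.

\item A function-free translation for deterministic domains, and for a variant of entailment in which every outcome is chosen afresh (Theorem~\ref{ff}). Preconditions on sensing raise the complexity from PSPACE to EXPTIME in the first case, and from PSPACE to coNEXPTIME in the second (Theorem~\ref{table}).
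\end{itemize}

Sections~\ref{domain} and~\ref{query} recall the language. Section~\ref{lp} examines the epistemic program and fixes the tools from logic programming. Section~\ref{trans} contains the translations, and Section~\ref{compl} the complexity results. Sections~\ref{other} and~\ref{future} discuss related and future work. The proofs of the theorems are in the appendices.

\section{$\Ak$: Domain Language}\label{domain}

\subsection{Syntax of $\Ak$}

There are fluents $f_1,\dots,f_n$, with $n\ge1$, and finitely many actions, each of them sensing or non-sensing. A \emph{domain description} $D$ lists these symbols and finitely many statements of the forms
\[
\begin{array}{ll}
\textbf{initially}\ l & \text{(value proposition)}\\
a\kw{causes}l\kw{if}\psi & \text{(effect proposition)}\\
a\kw{may affect}f\kw{if}\psi & \text{(non-deterministic effect proposition)}\\
a\kw{causes to know}f\kw{if}\psi & \text{(knowledge law).}
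\end{array}
\]
Here $f$ is a fluent, $l$ a fluent literal, and $\psi$ a possibly empty conjunction of literals. The action is sensing in the last form and non-sensing in the two before it. We call $D$ \emph{deterministic} if it has no non-deterministic effect proposition. We call it \emph{unconditional} if $\psi$ is empty in all its knowledge laws.

Let $\iota$ be the conjunction of the literals in the value propositions. Let $\theta^+_{a,j}$, $\theta^-_{a,j}$, $\theta^?_{a,j}$ and $\kappa_{a,j}$ be the disjunctions of the preconditions under which $a$ causes $f_j$, causes $\neg f_j$, may affect $f_j$, and causes to know $f_j$, respectively. An empty disjunction is false.

\subsection{Semantics of $\Ak$}

A \emph{state} is a vector in $\{0,1\}^n$, and a \emph{situation} is a set of states. A formula is \emph{true} in a situation if it holds in all its states, \emph{false} if it holds in none, and \emph{unknown} otherwise. The initial situation $\Sigma_0$ consists of the states that satisfy $\iota$.

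For a non-sensing action $a$, write $\sigma\to_a\tau$ if the following hold for every $j$:
\begin{enumerate}
\item if $\sigma\models\theta^+_{a,j}$ then $\tau_j=1$;
\item if $\sigma\models\theta^-_{a,j}$ then $\tau_j=0$;
\item if $\sigma$ satisfies none of $\theta^+_{a,j},\theta^-_{a,j},\theta^?_{a,j}$, then $\tau_j=\sigma_j$.
\end{enumerate}
A 0-model in the sense of \cite{LMT} selects one such $\tau$ for each $a$ and $\sigma$. We assume throughout that $D$ is \emph{consistent}: $\Sigma_0\ne\emptyset$, and every state has a successor under every non-sensing action.

\begin{definition}
The \emph{outcomes} of an action $a$ in a non-empty situation $\Sigma$ are as follows.
\begin{enumerate}
\item Let $a$ be sensing. Put $o_{a,j}(\sigma)=\sigma_j$ if $\sigma\models\kappa_{a,j}$, and $o_{a,j}(\sigma)=*$ otherwise. Two states of $\Sigma$ are \emph{indistinguishable} if $o_{a,j}$ agrees on them for every $j$ such that $f_j$ is unknown in $\Sigma$. The outcomes are the classes of this equivalence.
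\item Let $a$ be non-sensing. In the \emph{selective} reading, the outcomes are the images $g(\Sigma)$ of the functions $g$ with $\sigma\to_a g(\sigma)$ for all $\sigma\in\Sigma$. In the \emph{cumulative} reading, the only outcome is $\{\tau:\sigma\to_a\tau\text{ for some }\sigma\in\Sigma\}$.
\end{enumerate}
A \emph{model} of $D$ is a function $\Phi$ such that $\Phi(a,\Sigma)$ is an outcome of $a$ in $\Sigma$ whenever $\Sigma\neq\emptyset$, and $\Phi(a,\emptyset)=\emptyset$.
\end{definition}

The classes in item~1 are the non-empty intersections of compatible situations used in \cite{LMT}. The selective reading is the printed definition of a model. The cumulative reading fits the explanation that non-determinism removes knowledge, and it appears in the appendix of that paper. The two coincide in deterministic domains.

\section{$\Ak$: Query Language}\label{query}

A \emph{plan} is a finite list of actions, conditionals $\textbf{if}\ \theta\kw{then}\alpha_1\kw{else}\alpha_0$, and loops $\textbf{while}\ \theta\kw{do}\alpha$. The tests $\theta$ are conjunctions of literals, and $\alpha,\alpha_0,\alpha_1$ are plans. An omitted \textbf{else} branch is empty. A \emph{query} has the form $\varphi\kw{after}\beta$, where $\varphi$ is a conjunction of literals and $\beta$ is a plan.

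We represent $\beta$ by its flow graph. Its set $P$ of \emph{points} has one point for each occurrence of an action or a test, and a final point $\p{end}$. The entry point is called $\p{start}$. An action point has one successor. A test point has a successor $q_1$ for true and a successor $q_0$ for false.

A \emph{run} is a maximal sequence of \emph{configurations} $(q,\Sigma)$ that begins with $(\p{start},\Sigma_0)$ and proceeds as follows. At an action point it moves to the successor point and to an outcome of the action. At a test point it keeps $\Sigma$, and moves to $q_1$ if the test is true in $\Sigma$ and to $q_0$ if it is false. The run is \emph{blocked} if it meets an unknown test, and it \emph{finishes} if it reaches $\p{end}$. The \emph{$\Phi$-run} of a model $\Phi$ is the run that always takes the outcome $\Phi(a,\Sigma)$.

The value $\Gamma_\Phi(\beta,\Sigma_0)$ of the plan evaluation function of \cite{LMT} is the last situation of the $\Phi$-run if that run finishes, and $\emptyset$ otherwise. This follows by induction on plans: every construct preserves $\emptyset$, and the $k$th approximation of a loop is non-empty exactly when the loop is left at one of its first $k$ tests.

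\begin{definition}
The query $\varphi\kw{after}\beta$ is \emph{weakly entailed} if, for every model $\Phi$ whose run finishes, $\varphi$ is true in the last situation. It is \emph{strongly entailed} if, in addition, the run of every model finishes.
\end{definition}

Every formula is true in $\emptyset$, so the printed definition is weak entailment. The discussion of termination in \cite{LMT}, and the query rules there, point to strong entailment. The \emph{four readings} combine selective or cumulative outcomes with weak or strong entailment. Once a reading is fixed we write $D\models\varphi\kw{after}\beta$.

\begin{example}\label{coin}
Let $c$ be initially false. Let $\p{toss}$ possibly affect $c$, let $\p{look}$ sense $c$, and let $\p{set}$ and $\p{reset}$ make $c$ true and false. All four readings entail
\[
c\kw{after}[\p{toss},\p{look},\ \textbf{if}\ c\kw{then}[\p{reset},\p{toss},\p{look}]\kw{else}[\p{set}]].
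\]
The second toss starts in the same situation as the first. Since a model is a function, it gives the same result.
\end{example}

This is a consequence of the definition of a model, and it drives our main lower bound. For applications where it is unwanted we consider one more relation, similar to plan validity in \cite{LZ12}.

\begin{definition}
$D$ \emph{guarantees} $\varphi\kw{after}\beta$ if, with cumulative outcomes, every run finishes in a situation where $\varphi$ is true.
\end{definition}

The query of Example~\ref{coin} is not guaranteed.

\section{Logic Programs}\label{lp}

\subsection{The Epistemic Program}

Only the next proposition uses epistemic programs, and we keep the notation of \cite{LMT} for it.

\begin{proposition}\label{counter}
The translation of \cite[Theorem~7.3]{LMT} is incomplete under all four readings, already for a deterministic unconditional domain and a plan without loops.
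\end{proposition}

\begin{proof}
Let $D$ consist of $\textbf{initially}\ g$ and $\p{look}\kw{causes to know}f$, and let $\beta=[\p{look},\textbf{if}\ f\kw{then}[\,]]$. Every run finishes with $g$ true, so $g\kw{after}\beta$ is entailed.

Consider two sets of atoms. For every situation term $s$, both contain $\p{holds}(g,s)$, the first contains $\p{holds}(f,s)$, and the second contains $\p{holds}(\bar f,s)$. They contain no other $\p{holds}$ atoms. For this pair, $K\p{holds}(f,s)$ and $K\p{holds}(\bar f,s)$ are false for all $s$.

The knowledge law has no preconditions. Hence each of its rules has $K\p{holds}(f,\p{res}(\p{look},S))$ or $K\p{holds}(\bar f,\p{res}(\p{look},S))$ in its body, and the reduct deletes them all. No atom $\p{holds}(\p{true},s)$ can then be derived. The initial facts and inertia produce exactly the two given sets. The query rules do not derive $\p{holds}$ atoms, so the pair extends to a world view.

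Both query rules for the conditional need $K\p{holds}(f,S)$ or $K\p{holds}(\bar f,S)$. Thus $\p{holds\_after\_plan}(g,\beta)$ does not hold in this world view.
\end{proof}

\subsection{Normal Programs}

A \emph{normal program} consists of rules $H\leftarrow B_1,\dots,B_k,\Not C_1,\dots,\Not C_m$ over atoms. It is an extended program without classical negation. We write $\Pi\models H$ if $H$ belongs to every answer set of $\Pi$. We use three known facts.

\begin{itemize}
\item \emph{Splitting} \cite{LT94}. Suppose a ground program is divided into layers, and no atom occurring in a layer is the head of a rule in a later layer. Then its answer sets are obtained by choosing an answer set for each layer in turn, after evaluating the atoms of the earlier layers.

\item \emph{Completion} \cite{Fages}. If a finite ground program has no cycle through positive body atoms, then its answer sets are the models of its Clark completion.

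\item \emph{Choice} \cite{SZ90}. Let $C$ be a non-empty finite set. Take the rules $\p{pick}(c)\leftarrow\Not\p{other}(c)$ for $c\in C$, and $\p{other}(c')\leftarrow\p{pick}(c)$ for $c'\neq c$. There is one answer set for each $c\in C$, whose only $\p{pick}$ atom is $\p{pick}(c)$, and there are no others.
\end{itemize}

Our programs are \emph{$\omega$-restricted} \cite{Syr}: every variable of a rule occurs in a positive body atom whose predicate is defined by stratified rules, on a lower stratum than the head. Such programs have finite groundings even with function symbols, and existence of an answer set is N2EXPTIME-complete for them \cite{Syr}.

\section{Translation to Normal Logic Programs}\label{trans}

We write $\bar S,\bar U,\bar V,\bar W$ for $n$-tuples of variables that range over states. The variables $X,Y$ range over situations, and $Q,Q'$ over points. Every rule implicitly contains a \emph{guard} for each such variable: $\p{bit}(U_j)$ for a component of a tuple, $\p{set}_n(X)$ for a situation, and $\p{point}(Q)$ for a point.

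\subsection{The Domain Independent Translation}

We begin with $\p{bit}(0)$, $\p{bit}(1)$, $\p{eq}(0,0)$, $\p{eq}(1,1)$ and $\p{same}(\bar U,\bar U)$.

A subset of $\{0,1\}^i$ is coded by a complete binary tree of depth $i$. At depth $0$, the constant $0$ codes the empty set and $1$ codes the set containing the empty vector. The term $\p{node}(L,R)$ codes the vectors $0u$ with $u$ in $L$, together with the vectors $1u$ with $u$ in $R$. Every subset has exactly one code, and we identify situations with their codes. The facts are $\p{set}_0(0)$, $\p{set}_0(1)$ and $\p{in}_0(1)$. For $1\le i\le n$, with $\bar B$ a tuple of length $i-1$, the rules are
\begin{align*}
\p{set}_i(\p{node}(L,R))&\leftarrow \p{set}_{i-1}(L),\p{set}_{i-1}(R)\\
\p{in}_i(0,\bar B,\p{node}(L,R))&\leftarrow \p{in}_{i-1}(\bar B,L),\p{set}_{i-1}(R)\\
\p{in}_i(1,\bar B,\p{node}(L,R))&\leftarrow \p{set}_{i-1}(L),\p{in}_{i-1}(\bar B,R).
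\end{align*}
We abbreviate $\p{in}_n$ to $\p{in}$.

\subsection{The Domain Dependent Translation}

\paragraph{State rules.}
Let $\theta$ be $\iota$, a fluent, or one of the four disjunctions associated with an action and a fluent. For each disjunct of $\theta$ there is a rule with head $\p{sat}_\theta(\bar U)$. Its body has $\p{eq}(U_j,1)$ for each literal $f_j$ of the disjunct, and $\p{eq}(U_j,0)$ for each literal $\neg f_j$.

For each non-sensing $a$ and each $j$, omitting the subscripts of $\theta^+_{a,j},\theta^-_{a,j},\theta^?_{a,j}$, we have
\begin{align*}
\p{no}_a(\bar U,\bar V)&\leftarrow \p{sat}_{\theta^+}(\bar U),\p{eq}(V_j,0)\\
\p{no}_a(\bar U,\bar V)&\leftarrow \p{sat}_{\theta^-}(\bar U),\p{eq}(V_j,1)\\
\p{no}_a(\bar U,\bar V)&\leftarrow \Not\p{sat}_{\theta^+}(\bar U),\Not\p{sat}_{\theta^-}(\bar U),\Not\p{sat}_{\theta^?}(\bar U),\Not\p{eq}(U_j,V_j)\\
\p{step}_a(\bar U,\bar V)&\leftarrow\Not\p{no}_a(\bar U,\bar V).
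\end{align*}
For each sensing $a$ and each $j$, with $\kappa=\kappa_{a,j}$, we have
\begin{align*}
\p{diff}_{a,j}(\bar U,\bar V)&\leftarrow \p{sat}_\kappa(\bar U),\Not\p{sat}_\kappa(\bar V)\\
\p{diff}_{a,j}(\bar U,\bar V)&\leftarrow \p{sat}_\kappa(\bar V),\Not\p{sat}_\kappa(\bar U)\\
\p{diff}_{a,j}(\bar U,\bar V)&\leftarrow \p{sat}_\kappa(\bar U),\p{sat}_\kappa(\bar V),\Not\p{eq}(U_j,V_j).
\end{align*}

\paragraph{Knowledge rules.}
These take the place of the modal operator. For the same formulas $\theta$, each sensing $a$ and each $j$:
\begin{align*}
\p{pos}_\theta(X)&\leftarrow\p{in}(\bar U,X),\p{sat}_\theta(\bar U)\\
\p{neg}_\theta(X)&\leftarrow\p{in}(\bar U,X),\Not\p{sat}_\theta(\bar U)\\
\p{apart}_a(X,\bar U,\bar V)&\leftarrow\p{pos}_{f_j}(X),\p{neg}_{f_j}(X),\p{diff}_{a,j}(\bar U,\bar V).
\end{align*}

\paragraph{Outcome rules.}
A sensing action picks a state and keeps its class:
\begin{align*}
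\p{pick}_a(X,\bar V)&\leftarrow\p{in}(\bar V,X),\Not\p{other}_a(X,\bar V)\\
\p{other}_a(X,\bar V)&\leftarrow\p{pick}_a(X,\bar W),\Not\p{same}(\bar V,\bar W)\\
\p{mem}_a(X,\bar V)&\leftarrow\p{pick}_a(X,\bar U),\p{in}(\bar V,X),\Not\p{apart}_a(X,\bar U,\bar V).
\end{align*}
In the selective reading, a non-sensing action picks a successor of each state:
\begin{align*}
\p{pick}_a(X,\bar U,\bar V)&\leftarrow\p{in}(\bar U,X),\p{step}_a(\bar U,\bar V),\Not\p{other}_a(X,\bar U,\bar V)\\
\p{other}_a(X,\bar U,\bar V)&\leftarrow\p{pick}_a(X,\bar U,\bar W),\Not\p{same}(\bar V,\bar W)\\
\p{mem}_a(X,\bar V)&\leftarrow\p{pick}_a(X,\bar U,\bar V).
\end{align*}
In the cumulative reading these three rules are replaced by
\[
\p{mem}_a(X,\bar V)\leftarrow\p{in}(\bar U,X),\p{step}_a(\bar U,\bar V).
\]
Finally, we find the code of each outcome and of the initial situation:
\begin{align*}
\p{wrong}_a(X,Y)&\leftarrow\p{mem}_a(X,\bar V),\Not\p{in}(\bar V,Y)
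&\p{wrong}_\iota(Y)&\leftarrow\p{sat}_\iota(\bar V),\Not\p{in}(\bar V,Y)\\
\p{wrong}_a(X,Y)&\leftarrow\p{in}(\bar V,Y),\Not\p{mem}_a(X,\bar V)
&\p{wrong}_\iota(Y)&\leftarrow\p{in}(\bar V,Y),\Not\p{sat}_\iota(\bar V)\\
\p{next}_a(X,Y)&\leftarrow\Not\p{wrong}_a(X,Y)
&\p{init}(Y)&\leftarrow\Not\p{wrong}_\iota(Y).
\end{align*}
Let $\Pi_D$ consist of all the rules so far. An answer set \emph{represents} $\Phi$ if it contains $\p{next}_a(X,Y)$ exactly when $\Phi(a,X)=Y$.

\subsection{Query Translation}

For $\varphi\kw{after}\beta$, add the rules for $\p{sat}$, $\p{pos}$ and $\p{neg}$ of $\varphi$ and of the tests of $\beta$, and the facts $\p{point}(q)$ for $q\in P$. A point $q$ with action $a$ and successor $q'$ contributes the first rule below. A point $q$ with test $\theta$ contributes the other two.
\begin{align*}
\p{move}(q,X,q',Y)&\leftarrow\p{next}_a(X,Y)\\
\p{move}(q,X,q_1,X)&\leftarrow\Not\p{neg}_\theta(X)\\
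\p{move}(q,X,q_0,X)&\leftarrow\Not\p{pos}_\theta(X).
\end{align*}
The run is traced by
\begin{equation}\label{at}
\p{at}(\p{start},X)\leftarrow\p{init}(X)\qquad\quad
\p{at}(Q',Y)\leftarrow\p{at}(Q,X),\p{move}(Q,X,Q',Y).
\end{equation}
We end with (\ref{strong}) for strong entailment and with (\ref{weak}) for weak entailment:
\begin{gather}
\p{yes}\leftarrow\p{at}(\p{end},X),\Not\p{neg}_\varphi(X)\label{strong}\\
\p{bad}\leftarrow\p{at}(\p{end},X),\p{neg}_\varphi(X)\qquad\quad\p{yes}\leftarrow\Not\p{bad}.\label{weak}
\end{gather}
Call the whole program $\Pi_{D,\beta,\varphi}$.

\begin{theorem}\label{main}
Fix any of the four readings. For every consistent domain description $D$ and every query $\varphi\kw{after}\beta$, the programs $\Pi_D$ and $\Pi_{D,\beta,\varphi}$ are normal, $\omega$-restricted and computable in polynomial time. Moreover:
\begin{enumerate}
\item every answer set of $\Pi_D$ represents a model of $D$, and every model is represented by an answer set;
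\item $D\models\varphi\kw{after}\beta$ if and only if $\Pi_{D,\beta,\varphi}\models\p{yes}$.
\end{enumerate}
\end{theorem}

\subsection{First-Order Translation}

Let $T$ be the theory that consists of:
\begin{itemize}
\item the Clark completion of the rules other than (\ref{at})--(\ref{weak});
\item axioms saying that the constants are distinct and that $\p{node}$ is injective;
\item the two rules (\ref{at}), read as universally closed implications.
\end{itemize}
A model of $T$ may interpret $\p{at}$ as a proper superset of the run. This is harmless for strong entailment. For weak entailment we must also detect infinite runs. Let $\p{Inj}$ be the universal closure of
\begin{align*}
&\bigl(\p{at}(Q,X)\wedge\p{at}(Q',X')\wedge\p{move}(Q,X,R,Y)\wedge\p{move}(Q',X',R,Y)\to Q=Q'\wedge X=X'\bigr)\\
&\quad\wedge\ \neg\bigl(\p{at}(Q,X)\wedge\p{move}(Q,X,\p{start},Y)\wedge\p{init}(Y)\bigr),
\end{align*}
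and put
\begin{align*}
G_s&=\exists X\,\bigl(\p{at}(\p{end},X)\wedge\neg\p{neg}_\varphi(X)\bigr),\\
G_w&=\p{Inj}\to\exists Q,X\,\bigl(\p{at}(Q,X)\wedge\neg\exists R,Y\,\p{move}(Q,X,R,Y)\wedge\neg(Q=\p{end}\wedge\p{neg}_\varphi(X))\bigr).
\end{align*}

\begin{theorem}\label{fo}
Let $D$ be consistent, with selective or cumulative outcomes. The finite theory $T$ is computable in polynomial time. The query is strongly entailed if and only if $T\models G_s$, and weakly entailed if and only if $T\models G_w$, in classical first-order logic with equality.
\end{theorem}

\subsection{A Function-Free Translation}

For guarantees, and for deterministic domains, a situation can be named by the time at which it occurs. Let $m$ be least with $2^m\ge|P|2^n$. Let $\bar K,\bar K'$ be $m$-tuples of variables guarded by $\p{bit}$. Binary successor is defined by $m$ rules $\p{succ}(\bar B,0,1,\dots,1,\ \bar B,1,0,\dots,0)$, one for each length of $\bar B$ below $m$.

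The program $\Delta$ contains these rules and the rules for $\p{bit}$, $\p{eq}$, $\p{same}$ and $\p{point}$. It contains the state rules, and the knowledge rules with $\bar K$ in place of $X$, including those for $\varphi$ and the tests. It chooses an actual state at each time:
\begin{align*}
\p{in}(\bar V,\bar0)&\leftarrow\p{sat}_\iota(\bar V)
&\p{now}(\bar K,Q,\bar S)&\leftarrow\p{can}(\bar K,Q,\bar S),\Not\p{other}(\bar K,\bar S)\\
\p{can}(\bar0,\p{start},\bar S)&\leftarrow\p{sat}_\iota(\bar S)
&\p{other}(\bar K,\bar S)&\leftarrow\p{now}(\bar K,Q,\bar W),\Not\p{same}(\bar S,\bar W).
\end{align*}
Write $C_q$ for $\p{now}(\bar K,q,\bar S),\p{succ}(\bar K,\bar K')$. According to its kind, a point $q$ contributes
\begin{align*}
\text{non-sensing $a$:}&&\p{can}(\bar K',q',\bar W)&\leftarrow C_q,\p{step}_a(\bar S,\bar W)\\
&&\p{in}(\bar W,\bar K')&\leftarrow C_q,\p{in}(\bar V,\bar K),\p{step}_a(\bar V,\bar W)\\[2pt]
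\text{sensing $a$:}&&\p{can}(\bar K',q',\bar S)&\leftarrow C_q\\
&&\p{in}(\bar V,\bar K')&\leftarrow C_q,\p{in}(\bar V,\bar K),\Not\p{apart}_a(\bar K,\bar S,\bar V)\\[2pt]
\text{test $\theta$:}&&\p{can}(\bar K',q_1,\bar S)&\leftarrow C_q,\Not\p{neg}_\theta(\bar K)\\
&&\p{can}(\bar K',q_0,\bar S)&\leftarrow C_q,\Not\p{pos}_\theta(\bar K)\\
&&\p{in}(\bar V,\bar K')&\leftarrow C_q,\p{in}(\bar V,\bar K).
\end{align*}
The programs $\Delta_s$ and $\Delta_w$ add (\ref{strong}) and (\ref{weak}), respectively. In these rules $\p{at}(\p{end},X)$ is replaced by $\p{now}(\bar K,\p{end},\bar S)$, and $\p{neg}_\varphi(X)$ by $\p{neg}_\varphi(\bar K)$.

\begin{theorem}\label{ff}
Let $D$ be consistent. The normal programs $\Delta_s$ and $\Delta_w$ are function-free and computable in polynomial time.
\begin{enumerate}
\item $D$ guarantees the query if and only if $\Delta_s\models\p{yes}$.
\item If $D$ is deterministic, then the query is strongly entailed if and only if $\Delta_s\models\p{yes}$, and weakly entailed if and only if $\Delta_w\models\p{yes}$.
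\end{enumerate}
\end{theorem}

\section{Complexity}\label{compl}

The input to each problem is a consistent domain description and a query, whose plan may contain loops. N2EXPTIME is non-deterministic time $2^{2^{\mathrm{poly}}}$.

\begin{theorem}\label{n2exp}
Under each of the four readings, entailment is coN2EXPTIME-complete. Hardness holds when $D$ has one non-deterministic effect proposition and one knowledge law, both without preconditions, $\varphi$ is a literal, and the run of every model finishes.
\end{theorem}

The idea is to use a model as a table with doubly exponentially many entries. A situation holds an address of exponential length, and tossing a coin as in Example~\ref{coin} reads the entry at that address. The difficulty is that a plan cannot inspect the address, since a test on an unknown fluent blocks the run. We use the same feature of models again. If two tosses give different results, then they were made in different situations. In this way the model can be made to certify each bit of the address.

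So the target class in Theorem~\ref{main} has exactly the complexity of $\Ak$. Its function symbol cannot be removed.

\begin{corollary}\label{nofree}
Under each of the four readings there is an $\varepsilon>0$ with the following property. No algorithm running in time $O(2^{s^\varepsilon})$ on inputs of size $s$ reduces entailment in $\Ak$ to $\Pi\models\p{yes}$ for function-free normal programs $\Pi$.
\end{corollary}

Preconditions on sensing thus make no difference to the complexity of the full language. They do matter in the two settings of Theorem~\ref{ff}.

\begin{theorem}\label{table}
The following problems are complete for the classes shown.
\begin{center}
\begin{tabular}{lcc}
\hline
 & unconditional $D$ & arbitrary knowledge laws\\
\hline
weak or strong entailment, deterministic $D$ & \cc{PSPACE} & \cc{EXPTIME}\\
guarantee & \cc{PSPACE} & \cc{coNEXPTIME}\\
\hline
\end{tabular}
\end{center}
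EXPTIME-hardness holds with a single knowledge law, whose precondition is a single fluent.
\end{theorem}

The reason lies in the definition of sensing. The law $a\kw{causes to know}f\kw{if}p$ reveals $p$ only when $f$ is unknown. The presence of one state in a situation can therefore cause the removal of another, and this is enough to evaluate a NOR gate.

\section{Relation to Other Work}\label{other}

The closest translations are those of Son and Baral \cite{SB01}, who give a provably correct first-order axiomatization of a sensing language and compare it with $\Ak$. A preliminary version of that work has a translation into disjunctive programs \cite{BS98}. Their language has deterministic effects, sensing without conditional effects, and plans without loops. Tu, Son and Baral \cite{TSB07} add static causal laws and give an answer set encoding that is complete for an approximation of the semantics. Our translations are exact and allow all three features excluded above. Since programs with function symbols can simulate Turing machines, the bare existence of a reduction would say little. The content of Theorem~\ref{main} is that it preserves the models and stays within a decidable class of the right complexity.

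Baral, Kreinovich and Trejo \cite{BKT} classify the complexity of planning with incomplete information and sensing. Lang and Zanuttini \cite{LZ12} prove that verifying knowledge-based programs is $\Pi_2^p$-complete without loops and EXPSPACE-complete with them; see also \cite{ZLSS}. Their programs may branch on ignorance, and outcomes are chosen afresh at each step. In $\Ak$ a test on an unknown formula blocks the run, which accounts for the lower classes in Theorem~\ref{table}. Outcomes are fixed by a function, which accounts for the higher class in Theorem~\ref{n2exp}.

Several of our tools are borrowed. Storing exponentially many bits in a set of states goes back to the lower bounds for conformant and contingent planning \cite{HJ99,Rin04}. That a memoryless choice consulted from several places can encode a hard problem is known for memoryless policies \cite{Lit94}. The PSPACE upper bound uses the twin-plant method \cite{JHCK}, and the PSPACE lower bound is the usual simulation by a looping plan \cite{LGM98}. The new ingredients of the lower bounds are the certified reading of a situation (Lemma~\ref{check}) and the evaluation of circuits by a knowledge law (Appendix~\ref{circuits}).

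\section{Future Work}\label{future}

Our lower bounds all use loops, and we have not classified plans without them. The programs have large groundings, as the lower bounds require in general, so it would be useful to find restrictions on domains under which they become small. Static causal laws are another natural extension. They would change the definitions of states and of $\p{step}_a$, while the knowledge rules do not depend on how these are defined.

\appendix

\section{Proofs for the Translations}

We first prove Theorem~\ref{main} by splitting the program into layers. Theorem~\ref{fo} then follows by completion. For Theorem~\ref{ff} we show that every run follows a sequence of actual states, and we bound the length of that sequence.

\subsection{Proof of Theorem~\ref{main}}

The program has polynomially many rules, each of polynomial length and written down directly from the input. The predicates $\p{bit}$, $\p{point}$, $\p{set}_i$ and $\p{in}_i$ are defined without recursion. Every variable occurs positively in one of them, below the head of its rule. Hence the program is $\omega$-restricted.

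By induction on $i$, the predicate $\p{set}_i$ holds exactly of the codes of depth $i$, and $\p{in}_i$ is membership. So we may discard every ground instance in which a variable does not have its intended type. We call the remaining instances \emph{well typed}. Split those of $\Pi_D$ into three layers.

\emph{First layer.} It has all the rules except those for $\p{pick}_a$, $\p{other}_a$, $\p{mem}_a$, $\p{wrong}_a$ and $\p{next}_a$. It has no recursion, and hence has one answer set. Reading the rules in order gives the following meanings.
\begin{itemize}
\item $\p{sat}_\theta(\sigma)$ holds iff $\sigma\models\theta$.
\item The three rules for $\p{no}_a$ list the violations of the three conditions for $\to_a$. So $\p{step}_a(\sigma,\tau)$ holds iff $\sigma\to_a\tau$.
\item $\p{diff}_{a,j}(\sigma,\tau)$ holds iff $o_{a,j}(\sigma)\ne o_{a,j}(\tau)$.
\item $\p{neg}_\theta(\Sigma)$ holds iff $\theta$ is not true in $\Sigma$, and $\p{pos}_\theta(\Sigma)$ holds iff $\theta$ is not false in $\Sigma$.
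\item For $\sigma,\tau\in\Sigma$, the atom $\p{apart}_a(\Sigma,\sigma,\tau)$ holds iff $\sigma$ and $\tau$ are distinguishable.
\item $\p{init}$ holds exactly of $\Sigma_0$.
\end{itemize}

\emph{Second layer.} It has the rules for $\p{pick}_a$ and $\p{other}_a$. After evaluation it is a union of choice programs with disjoint atoms. For each sensing $a$ and non-empty $\Sigma$, one state of $\Sigma$ is chosen. In the selective reading, for each non-sensing $a$, each $\Sigma$ and each $\sigma\in\Sigma$, one successor of $\sigma$ is chosen. A successor exists by consistency. Every combination of these choices gives an answer set, and there are no others.

\emph{Third layer.} The remaining rules have no recursion. The set $\{\tau:\p{mem}_a(\Sigma,\tau)\}$ is the class of the chosen state, the image of the chosen function, or the set of all successors, according to the case. It is empty if $\Sigma$ is empty. The atom $\p{next}_a(\Sigma,Y)$ holds for exactly one $Y$, the code of this set.

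Thus each answer set represents a model. Every outcome arises from some choice, and the choices for different pairs $(a,\Sigma)$ are independent. So every model is represented, which proves item~1.

The query rules are stratified on top of $\Pi_D$, so each answer set of $\Pi_D$ has exactly one extension. Suppose it represents $\Phi$. On configurations with a non-empty situation, $\p{move}$ is the step relation of the $\Phi$-run. By minimality, $\p{at}$ holds exactly of the configurations of that run. Rule (\ref{strong}) derives $\p{yes}$ iff the run finishes with $\varphi$ true. Rules (\ref{weak}) derive $\p{yes}$ unless the run finishes with $\varphi$ not true. Together with item~1, this proves item~2.\qed

\subsection{Proof of Theorem~\ref{fo}}

The completion has polynomial size. Take any model of $T$. The completed definitions force $\p{bit}$ and $\p{point}$ to hold exactly of the intended constants. By induction, $\p{set}_i$ holds exactly of the values of the codes of depth $i$. Distinct codes of the same depth have distinct values, because $0\neq1$ and $\p{node}$ is injective. The definitions of $\p{in}_i$ and the guards confine all other completed predicates to well-typed tuples.

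The completed predicates therefore give a model of the completion of the well-typed instances of their rules. These instances have no positive cycle: the only cycles pass through $\Not\p{other}_a$. By the completion theorem we have an answer set, which represents some model $\Phi$ of $D$. The implications (\ref{at}) force $\p{at}$ to contain the $\Phi$-run.

Conversely, for each model $\Phi$, an answer set representing it gives a Herbrand model $H_\Phi$ of $T$ in which $\p{at}$ is exactly the $\Phi$-run.

If the query is strongly entailed, then the last configuration of the run witnesses $G_s$ in every model of $T$. If it is not, then some $H_\Phi$ falsifies $G_s$.

Now suppose that the query is weakly entailed, and take a model of $T$ and $\p{Inj}$. Let $c_0,c_1,\dots$ be its $\Phi$-run. If the run were infinite, there would be a least $j$ with $c_j=c_i$ for some $i<j$. The case $i=0$ contradicts the second conjunct of $\p{Inj}$. If $i>0$, then $c_{i-1}\ne c_{j-1}$ by minimality, which contradicts the first conjunct. So the run is finite. It is blocked or it finishes with $\varphi$ true, and in both cases its last configuration witnesses $G_w$.

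If the query is not weakly entailed, then some $\Phi$-run finishes with $\varphi$ not true. A finite $\Phi$-run cannot repeat a configuration, so $H_\Phi$ satisfies $\p{Inj}$. The only configuration of the run without a move is the last one, and it is not a witness. Hence $H_\Phi$ falsifies $G_w$.\qed

\subsection{Proof of Theorem~\ref{ff}}

Outcomes are cumulative here. A \emph{trajectory} is a maximal sequence $(q_k,\sigma_k)$ of points and states that starts at $\p{start}$ with a state of $\Sigma_0$. It follows $\to_a$ at a non-sensing action and keeps its state otherwise. It evaluates tests in its current state, and it stops only at $\p{end}$.

A trajectory \emph{induces} a run, namely the one that takes at step $k$ the outcome containing $\sigma_{k+1}$. This run visits the same points as the trajectory until it is blocked, if it ever is. Put $\lambda=|P|2^n$.

\begin{lemma}\label{traj}
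\begin{enumerate}
\item Every run is induced by a trajectory.
\item If the query is guaranteed, then every trajectory has fewer than $\lambda$ steps.
\item If $D$ is deterministic, then every finite trajectory has fewer than $\lambda$ steps, and every run is the $\Phi$-run of some model $\Phi$.
\end{enumerate}
\end{lemma}

\begin{proof}
(1) Take a finite prefix of the run and a state in its last situation. Go backwards, choosing a predecessor in the previous situation at each non-sensing action and keeping the state otherwise. The tests passed are not unknown, so these states take the same branches as the run. This gives a partial trajectory inducing the prefix. For a blocked run, extend it arbitrarily. For an infinite run, apply K\"onig's lemma.

(2) A trajectory with at least $\lambda$ steps repeats a pair $(q,\sigma)$. Repeating the part in between gives an infinite trajectory. Its run is infinite or blocked, so the query is not guaranteed.

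(3) Each pair $(q,\sigma)$ has at most one successor, so a finite trajectory repeats no pair. No step of a run increases the number of states in the situation, and an action with several outcomes strictly decreases it. Hence a run never meets the same pair $(a,\Sigma)$ twice if that pair has several outcomes. The choices of the run therefore form a partial function, which extends to a model.
\end{proof}

The programs are visibly function-free and of polynomial size. Evaluate the state rules and $\p{succ}$ first, and split the rest of $\Delta$ by the time in the head. We claim that the answer sets correspond to the first $2^m$ positions of a trajectory together with its induced run, cut off where the run stops. At each such time $k$, the only $\p{now}$ atom is $\p{now}(k,q_k,\sigma_k)$, and $\p{in}(\cdot,k)$ describes the situation of the run.

At time $0$, the predicate $\p{in}$ describes $\Sigma_0$, and the choice rules select one of its states. Assume the claim at time $k$. The knowledge rules then have the meanings established above. The rules of $q_k$ make $\p{in}(\cdot,k+1)$ the next situation. They make $\p{can}$ list the possible next pairs of the trajectory, all with the same point, and the choice rules select one. If $q_k=\p{end}$, or if the test is unknown, no $\p{can}$ atom is derived and there are no later $\p{now}$ atoms. This proves the claim.

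Thus $\Delta_s\models\p{yes}$ iff the run induced by every trajectory finishes, with $\varphi$ true, in fewer than $2^m$ steps. By parts 1 and 2 of the lemma, this holds iff the query is guaranteed.

For deterministic $D$, part~3 shows that guarantee and strong entailment coincide. By parts 1 and 3, weak entailment fails iff some trajectory induces a run that finishes in fewer than $2^m$ steps with $\varphi$ not true. This holds iff some answer set of $\Delta_w$ contains $\p{bad}$.\qed

\section{Proofs of the Complexity Bounds}

\subsection{Programming with Plans}\label{prog}

\paragraph{Assignments.}
Let $e$ be given by a Boolean circuit over the fluents. The assignment $\bar y:=e$ is a sequence of deterministic actions, built as follows. Write the circuit with NOR gates, and give each gate a scratch fluent that is initially false. A gate $g$ with inputs $u,v$ is evaluated by an action that causes $g$ if $\neg u\wedge\neg v$. Further actions copy the outputs to $\bar y$ and make the scratch fluents false again. The assignment has polynomial size, keeps the domain consistent, and acts on each state separately.

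\paragraph{Cells and registers.}
Our domains have $\ell$ \emph{address} fluents $z$, which are never changed and have no value propositions. All other fluents are initially false unless stated otherwise. A \emph{cell} is a value of $z$ in $\{0,\dots,2^\ell-1\}$, so $\Sigma_0$ has one state for each cell.

Apart from the scratch fluents, the other fluents are divided into \emph{data} fluents and \emph{registers}. An assignment to a register reads only registers. A situation is \emph{regular} if it is non-empty, has at most one state for each cell, and gives each register the same value in all states. A cell is \emph{live} if it has a state. Assignments preserve regularity, and a test on registers never blocks in a regular situation. A deleted cell never returns.

We write $\textbf{for}\ i\kw{do}\alpha$ for a while loop that executes $\alpha$ for $i=0,\dots,2^\ell-1$. Its counter consists of $\ell+1$ registers that $\alpha$ does not change.

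\paragraph{Asking the model.}
Let $c$ be a register, and take the two statements
\[
\p{toss}\kw{may affect}c,\qquad\p{look}\kw{causes to know}c.
\]

\begin{lemma}\label{ask}
Consider regular situations $\Sigma$ in which $c$ is false, with selective or cumulative outcomes.
\begin{enumerate}
\item In any model $\Phi$, the plan $[\p{toss},\p{look}]$ deletes some cells, possibly none and never all. It gives $c$ a common value $h_\Phi(\Sigma)$ in the other cells, and changes nothing else.
\item For every function $h$ from such situations to $\{0,1\}$, there is a model with $h_\Phi=h$ in which this plan deletes no cell.
\end{enumerate}
\end{lemma}

\begin{proof}
The action $\p{toss}$ changes only $c$, and $\p{look}$ then keeps the states with one value of $c$. The result $\Phi(\p{look},\Phi(\p{toss},\Sigma))$ depends only on $\Sigma$. This gives (1).

For (2) in the selective reading, let $\p{toss}$ set $c$ to $h(\Sigma)$ in every state. Then $\p{look}$ changes nothing. In the cumulative reading, $\p{toss}$ gives a situation with both values of $c$ in every live cell. This situation determines $\Sigma$, so we can let $\p{look}$ select the value $h(\Sigma)$.
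\end{proof}

Define
\[
\p{ask}(\alpha_0,\alpha_1)=[\p{toss},\p{look},\ \textbf{if}\ c\kw{then}[c:=0,\alpha_1]\kw{else}\alpha_0].
\]
After $c$ is reset, the answer is remembered by the position in the plan and not by any fluent.

\subsection{Proof of Theorem~\ref{n2exp}}

For the upper bound, $\Pi_{D,\beta,\varphi}$ has doubly exponentially many well-typed instances. We can guess an answer set without $\p{yes}$ and check it in time polynomial in their number.

For the lower bound we use torus tiling. There is a fixed finite set $\mathcal T$ of tiles, with relations $R_h,R_v\subseteq\mathcal T^2$, for which the following problem is N2EXPTIME-complete (\cite[Theorem~6.1.2]{BGG}; see \cite{Kaz} for this form). Given $w_0\cdots w_{\ell-1}\in\mathcal T^\ell$, put $N=2^{2^\ell}$. Decide whether there is a map $\tau:\mathbb Z_N^2\to\mathcal T$ such that $\tau(j,0)=w_j$ for $j<\ell$ and, for all $x,y$,
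\[
(\tau(x,y),\tau(x+1,y))\in R_h,\qquad(\tau(x,y),\tau(x,y+1))\in R_v.
\]

We use $\ell$ address fluents and three data fluents $x,y,t$. Each of $x,y$ stores a number in $\mathbb Z_N$, whose $i$th bit is the value of the fluent in cell $i$. For the analysis, we continue to apply assignments to deleted cells, so that both numbers are always defined. The register $\p{ok}$ is initially true and is never set to true afterwards. All tests will be on registers, so no run is blocked.

\paragraph{Certified reading.}
Let $e$ be a Boolean expression in $z,x,y$ and a register $i$. With a register $b$ and a counter $r$, define
\begin{align*}
\p{check}(e)&=[\,b:=1,\ \textbf{for}\ r\kw{do}[\p{ask}(\alpha_0,\alpha_1),\ t:=0]\,],\quad\text{where}\\
\alpha_0&=[\,t:=e,\ \p{ask}([b:=0],[\,])\,],\\
\alpha_1&=[\,t:=e,\ \p{ask}([\,],[b:=0])\,].
\end{align*}
It is always called with $t$ false in all states. Each round asks twice, first with $t=0$ and then with $t=e$. It clears $b$ if the two answers agree.

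\begin{lemma}\label{check}
\begin{enumerate}
\item In any model, if $\p{check}(e)$ ends with $b=1$, then $e$ holds in a cell that was live when it began.
\item Suppose that during $\p{check}(e)$ no cell is deleted, and that each answer is $1$ exactly when $t$ holds in some state. Then it ends with $b=1$ iff $e$ holds in some live cell.
\end{enumerate}
\end{lemma}

\begin{proof}
(1) The value of $e$ in a cell does not change during the check. Suppose it is false in all live cells. There are $2^\ell$ rounds and at most $2^\ell-1$ cells can be deleted, so some round has no deletion. In that round $t:=e$ changes nothing, and no register has changed between the two questions. They are therefore asked in the same situation. By Lemma~\ref{ask} the answers agree, and $b$ is cleared for the rest of the check.

(2) In every round the first answer is $0$. The second is $1$ iff $e$ holds in a live cell.
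\end{proof}

For $u\in\{x,y\}$ and registers $v,\gamma$, define
\begin{align*}
\p{read}(u)=[\,&\p{check}(z=i\wedge u),\ v:=b,\\
&\textbf{if}\ \neg v\kw{then}[\p{check}(z=i\wedge\neg u),\ \textbf{if}\ \neg b\kw{then}[\p{ok}:=0]]\,],\\
\p{inc}(u)=[\,&\gamma:=1,\ \textbf{for}\ i\kw{do}[\p{read}(u),\ u:=u\oplus(z=i\wedge\gamma),\ \gamma:=\gamma\wedge v]\,].
\end{align*}
Define $\p{dec}(u)$ like $\p{inc}(u)$, with $\gamma:=\gamma\wedge\neg v$ as the last assignment.

By Lemma~\ref{check}(1), if $\p{ok}$ is true after $\p{read}(u)$, then cell $i$ was live when the read began, and $v$ is the $i$th bit of $u$. Hence the following holds in every model.
\begin{quote}
$(\ast)$ If $\p{ok}$ is true after $\p{inc}(u)$, then all cells were live when it began, $u$ has increased by $1$ modulo $N$, and $\gamma$ is true iff the new value is $0$. If $\p{ok}$ is true after $\p{dec}(u)$, then $u$ has decreased by $1$ modulo $N$.
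\end{quote}

\paragraph{Reading a tile.}
Fix $d\geq1$ and a surjection $\pi:\{0,1\}^d\to\mathcal T$. Let $\p{mode}$ be a register with values $0,\dots,d$. Given a plan $\alpha_s$ for each tile $s$, the plan $\p{tile}(s\mapsto\alpha_s)$ first sets all registers other than $\p{ok}$ to $0$. It then executes a binary tree of $d$ levels. A node on level $j$ is $[\p{mode}:=j,\p{ask}(\cdot,\cdot)]$, with its two subtrees as arguments. The leaf reached by the answers $\omega\in\{0,1\}^d$ is $[\p{mode}:=0,\alpha_{\pi(\omega)}]$.

If all cells are live and $\p{ok}$ is true, then the $j$th question is asked in a situation $\Sigma_{x,y,j}$ that depends only on $j$ and the numbers $x,y$. In particular, it does not depend on where in the plan the call occurs.

\paragraph{The plan.}
For a condition $C$ on tiles, let $\p{req}(C)$ be $[\,]$ if $C$ holds and $[\p{ok}:=0]$ otherwise. This is decided when the plan is written. The plan $\beta$ begins with
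\[
\p{tile}(s\mapsto\p{req}(s=w_j)),\ \p{inc}(x)\qquad\text{for }j=0,\dots,\ell-1,
\]
followed by $\ell$ copies of $\p{dec}(x)$. It ends with the loop
\[
\begin{array}{l}
\textbf{while}\ \p{ok}\wedge\neg\p{done}\ \textbf{do}\ [\\
\qquad\p{tile}\bigl(s\mapsto[\p{inc}(x),\ \p{tile}(s'\mapsto\p{req}((s,s')\in R_h)),\ \p{dec}(x)]\bigr),\\
\qquad\p{tile}\bigl(s\mapsto[\p{inc}(y),\ \p{tile}(s'\mapsto\p{req}((s,s')\in R_v)),\ \p{dec}(y)]\bigr),\\
\qquad\p{inc}(x),\ \textbf{if}\ \gamma\kw{then}[\p{inc}(y),\ \p{done}:=\gamma]\ ].
\end{array}
\]
No call of $\p{tile}$ occurs inside a \textbf{for} loop, and $\p{done}$ is false at every call. So clearing the registers does no harm. Since $d$ is constant, the domain and the plan are computable in time polynomial in $\ell$.

Every $\Phi$-run finishes. Indeed, all \textbf{for} loops are bounded, and the main loop stops once $\p{ok}$ is false. If $\p{ok}$ stays true, then by $(\ast)$ the main loop visits each $(x,y)\in\mathbb Z_N^2$ once and stops. Weak and strong entailment therefore agree. It remains to show that some $\Phi$-run ends with $\p{ok}$ true iff a tiling exists.

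Suppose the $\Phi$-run ends with $\p{ok}$ true. The last $\p{inc}(x)$ comes after all questions of the calls of $\p{tile}$. By $(\ast)$, all cells were live at all those questions. Every call at coordinates $(x,y)$ therefore obtains the same tile,
\[
\tau(x,y)=\pi\bigl(h_\Phi(\Sigma_{x,y,1}),\dots,h_\Phi(\Sigma_{x,y,d})\bigr).
\]
The plan has checked the initial row, and both relations at every position, without clearing $\p{ok}$. So $\tau$ is a tiling.

Conversely, let $\tau$ be a tiling. When $\p{mode}=0$, put $h(\Sigma)=1$ iff $t$ holds in some state of $\Sigma$. Let $h(\Sigma_{x,y,j})$ be the $j$th bit of a fixed $\pi$-preimage of $\tau(x,y)$. These situations are distinct and have $\p{mode}\neq0$, so there is no conflict. Define $h$ arbitrarily elsewhere, and take the model given by Lemma~\ref{ask}(2). No cell is deleted. Every check runs with $\p{mode}=0$, so every read succeeds by Lemma~\ref{check}(2). Every call of $\p{tile}$ obtains $\tau(x,y)$. Hence $\p{ok}$ stays true.

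Thus, under each reading, $D\models\neg\p{ok}\kw{after}\beta$ iff there is no tiling.\qed

\subsection{Proof of Corollary~\ref{nofree}}

By the non-deterministic time hierarchy theorem \cite{SFM}, some language $L$ lies in $\cc{NTIME}(2^{2^r})$ but not in $\cc{NTIME}(2^{2^{r/2}})$, where $r$ is the input length. By Theorem~\ref{n2exp}, $L$ reduces to non-entailment in time $O(r^k)$ for some $k$. Put $\varepsilon=1/(2k)$.

The supposed algorithm would produce a function-free program of size $S=2^{O(\sqrt r)}$. Its grounding has size $2^{O(S^2)}$. Guessing and checking an answer set without $\p{yes}$ would decide $L$ in non-deterministic time $2^{2^{O(\sqrt r)}}$, a contradiction.\qed

\subsection{Proof of Theorem~\ref{table}}\label{circuits}

\paragraph{Upper bounds with arbitrary knowledge laws.}
The first $\lambda$ steps of the run induced by a given trajectory can be computed in exponential time. By Lemma~\ref{traj}, a guarantee fails iff, for some trajectory, this run does not finish with $\varphi$ true within these steps. Guessing that part of the trajectory gives membership in coNEXPTIME. In a deterministic domain there is one trajectory for each initial state. Trying them all decides weak and strong entailment in EXPTIME.

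\paragraph{Unconditional domains.}
Here two states of a situation are indistinguishable iff they agree on all the sensed fluents, since they agree anyway on those that are not unknown.

A \emph{companion} of a trajectory up to time $k$ is a sequence of states $\tau_0,\dots,\tau_k$ with $\tau_0\in\Sigma_0$ that satisfies two conditions. It follows $\to_a$ whenever the trajectory executes a non-sensing action $a$, and keeps its state otherwise. At each sensing step before time $k$, it agrees with the trajectory on the sensed fluents. By induction, as long as the induced run lasts, its situation at time $k$ is the set of last states of these companions.

A guarantee therefore fails iff one of the following occurs:
\begin{itemize}
\item some trajectory has at least $\lambda$ steps;
\item a trajectory and a companion reach a test on which they disagree;
\item a trajectory reaches $\p{end}$ with a companion whose last state violates $\varphi$.
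\end{itemize}
Each can be guessed step by step while storing a point, two states and a counter. By Savitch's theorem the problem is in PSPACE. This also covers strong entailment in deterministic domains.

For weak entailment in a deterministic domain, enumerate the initial state of the trajectory, the time $k<\lambda$, and the state $\tau_0$. Simulating the two sequences decides in polynomial space whether the run is blocked, whether it finishes, and whether $\varphi$ is then true.

For hardness, take a halting deterministic machine that uses polynomial space. Store its configuration in fluents whose initial values are all known. The plan repeats an assignment that computes the next configuration, until the machine halts. The query asks whether it has accepted. This reduction uses neither sensing nor non-determinism.

\paragraph{Lower bounds with arbitrary knowledge laws.}
We use succinct circuits \cite[Section~20.1]{Pap}. An instance has gates $1,\dots,M$, with $M=2^\ell-1$, and is described by Boolean circuits for two predicates $\p{Inp}(i)$ and $E(i,j)$. The first marks the input gates, and $\p{Inp}(0)$ is false. The second gives the wires. It holds only when $1\le i<j$ and $j$ is not an input. A gate $j$ that is not an input has value $1$ iff all gates $i$ with $E(i,j)$ have value $0$.

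Deciding whether some assignment to the inputs gives gate $M$ the value $1$ is NEXPTIME-complete. Without input gates the problem is EXPTIME-complete. This normal form is obtained by writing the usual computation-table circuit with NOR gates and numbering the gates in order of time.

Take $\ell$ address fluents, data fluents $f,p,g$, and the knowledge law
\[
\p{probe}\kw{causes to know}f\kw{if}p.
\]
The plan $\beta$ is
\[
\begin{array}{l}
\textbf{for}\ i\ \textbf{do}\ [\\
\qquad b:=\p{Inp}(i),\ \textbf{if}\ b\kw{then}\p{ask}([f:=(z=i),\ p:=1,\ \p{probe}],\ [\,]),\\
\qquad\textbf{for}\ j\kw{do}[f:=(z=i\wedge E(i,j)),\ p:=(z=j),\ \p{probe}]\ ],\\
f:=(z=0\vee z=M),\ p:=1,\ \p{probe},\\
g:=(z=0),\ \textbf{if}\ g\kw{then}[\,].
\end{array}
\]
If there are no input gates, we omit the second line, together with $\p{toss}$ and $\p{look}$. The domain is then deterministic and has one knowledge law.

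All tests but the last are on registers, so every run reaches the last test, and $p$ is true there. If cell $0$ has been deleted, then $g$ is false in the situation and the run finishes.

Consider a run in which cell $0$ stays live. With cumulative outcomes, $[\p{toss},\p{look}]$ deletes no cell and can give either answer. At an input gate $i$, the answer $0$ leads to a probe that deletes just cell $i$, and the answer $1$ keeps it. Regard the answers as an assignment to the inputs. Every assignment arises in such a run, because the class of cell $0$ is always an outcome of $\p{probe}$.

In the inner loop, $f$ is false in cell $0$. So $f$ is unknown exactly when $E(i,j)$ holds and cell $i$ is live. If $f$ is not unknown, the probe changes nothing. If it is unknown, then $j\neq0$ and $p$ holds only in cell $j$. The class of cell $0$ then consists of all live cells other than $j$. Thus the probe removes cell $j$ exactly when $E(i,j)$ holds and cell $i$ is live, and it removes no other cell.

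Wires go from smaller to larger numbers. By induction on $i\ge1$, cell $i$ is live at the start of its inner loop iff gate $i$ has value $1$, and this does not change in the rest of the outer loop. The last probe therefore leaves the cells $\{0,M\}$ if gate $M$ has value $1$, and $\{0\}$ otherwise. In the first case $g$ is unknown and the run is blocked. In the second case the run finishes with $g$ true.

Hence $p\kw{after}\beta$ is guaranteed iff no assignment gives gate $M$ the value $1$. This proves coNEXPTIME-hardness.

Without input gates, every run is the run of a model, by Lemma~\ref{traj}. Then $p\kw{after}\beta$ is strongly entailed iff gate $M$ has value $0$, and $\neg g\kw{after}\beta$ is weakly entailed iff gate $M$ has value $1$. Since EXPTIME is closed under complement, both problems are EXPTIME-hard.\qed

\end{document}
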